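# On the depth at which layer-normalized networks stop being isometric embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, a random multilayer perceptron with layer normalization and a non-linear activation drives the Gram matrix of every non-degenerate batch to the identity, exponentially fast in depth. We determine how far this holds for all batches at once in a single network of finite width $d$. For any non-affine Lipschitz activation and inputs on a $k$-dimensional sphere, we find the exact leading order of the largest isometry gap at depths $\log(d/k)\lesssim\ell\ll d/k$. The gap first follows the mean-field decay and then grows as $\Lambda_\sigma k\ell/d$. The constant $\Lambda_\sigma$ is explicit in the Hermite expansion and always exceeds $1/2$. At larger depths, every batch is exponentially close to a batch whose outputs nearly coincide, and the smallest isometry decays exponentially in $k\ell/d$.

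## 1 Introduction

Deep networks at initialization tend to map distinct inputs to nearly dependent representations, which slows training. Joudaki, Daneshmand and Bach (2023a) proved that layer normalization, placed after a non-linear activation, reverses this tendency at infinite width. The isometry gap of the Gram matrix decays as $\beta_\sigma^{-\ell}$, where $\beta_\sigma\in(1,2]$ is the isometry strength of the activation. Their experiments suggest that normalization also stops finite-width errors from accumulating with depth, and they ask for a theory of this effect.

Their theorem concerns one deterministic kernel, so it covers all well-conditioned batches simultaneously. At finite width there are two different statements to consider. One says that each batch is embedded well by most networks. The other says that most networks embed every batch well. The second is needed when inputs may depend on the weights, as under adversarial perturbation, and it is our subject.

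**Contributions.** We compute the largest isometry gap of a random finite-width network, with upper and lower bounds that match in the leading constant (Theorem 1). Finite-width error does accumulate, linearly in depth, and no Lipschitz activation brings it below $k\ell/(2d)$.

We then show that isometry is lost completely once $k\ell\gg d$ and $\ell\gtrsim\log d$. Exponentially small perturbations of any prescribed inputs make their outputs nearly equal (Theorem 2). Together, these results show that the mean-field conclusion holds uniformly over batches if and only if $1\ll\ell\ll d/k$.

## 2 Related works

Daniely et al. (2016) introduced the dual activation and proved concentration of finite-width kernels at fixed inputs. Agarwal et al. (2021) proved that depth conditions the mean-field kernel exponentially fast, and transferred this to finite width for a fixed data set. Joudaki and Hofmann (2024) classified the global attractors of the mean-field kernel. Fan and Wang (2020) computed Gram spectra at fixed depth and proportional width. Joudaki et al. (2023b) bounded the mean-field error of batch-normalized networks at all depths, assuming ergodicity. In these finite-width results, the inputs are independent of the weights.

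The closest uniform result we know is due to Buchanan et al. (2021). They show that width $\ell k^4$, up to logarithms, suffices for uniform concentration of the tangent kernel over a $k$-dimensional manifold, and they leave lower bounds open. Their uncentered ReLU networks contract angles. The networks studied here expand small angles, as in the chaotic phase of Poole et al. (2016).

Adversarial examples that flip a scalar output exist in random networks (Bartlett et al., 2021). Soleymani et al. (2026) construct batch-normalized networks with exponential Lipschitz constants. Collisions of whole representations have been found experimentally (Sabour et al., 2016) and derived from null spaces of weight matrices (Ozbulak et al., 2022). Theorem 2 gives approximate collisions even when each input may move in only one prescribed direction.

We borrow three proof ideas. Combining a second moment bound with concentration goes back to Frieze (1990). Deducing mixing of random maps from their two-point motion follows Dolgopyat et al. (2004) and Bedrossian et al. (2022). Using hypercontractivity to sample exponentially small sets follows Klartag and Regev (2011).

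## 3 Preliminaries

**Notation.** Let $P=I_d-\frac1d\mathbf 1\mathbf 1^\top$. Limits are taken as $d\to\infty$, and $k$ and $\ell$ may depend on $d$. "With high probability" means with probability tending to one.

**MLP setup.** The activation $\sigma$ is fixed, $L$-Lipschitz and not affine. The network is that of Joudaki et al. (2023a):
$$h^j=W^jx^j,\qquad x^{j+1}=F(h^j),\qquad F(h):=\frac{P\sigma(h)}{\|P\sigma(h)\|},$$
with independent $W^j\sim N(0,1)^{d\times d}$. If $P\sigma(h)=0$, we let $F(h)$ be a fixed unit vector. The input $x^0=x$ lies on the unit sphere $\mathbb S$ of a fixed $(k+1)$-dimensional space of centered vectors, where $1\le k\le d-2$. Unrestricted inputs correspond to $k=d-2$.

**Hermite expansion.** Shifting $\sigma$ or multiplying it by a positive constant does not change $F$. We therefore assume that its normalized Hermite coefficients satisfy $c_0=0$ and $\sum_ic_i^2=1$. For standard Gaussians $g,g'$ with correlation $\rho$,
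$$K(\rho):=\mathbb E\,\sigma(g)\sigma(g')=\sum_{i\ge1}c_i^2\rho^i .$$
Put $\kappa=c_1^2<1$ and $\chi=\sum_i ic_i^2=\mathbb E\,\sigma'(g)^2$. The isometry strength is $\beta_\sigma=2-\kappa$, and $\chi\ge\kappa+2(1-\kappa)=\beta_\sigma$.

**Gram matrices and isometry.** A batch $X\in\mathbb S^n$ has Gram matrices $G^\ell_{ab}=\langle x_a^\ell,x_b^\ell\rangle$. These have unit diagonal, so their isometry is $\mathcal I(G)=\det(G)^{1/n}$, and their isometry gap is $-\log\mathcal I(G)$. The mean-field Gram matrix $G_*^\ell$ has entries $K^{\circ\ell}(G^0_{ab})$, where $K^{\circ\ell}$ is the $\ell$-fold iterate. Joudaki et al. (2023a) prove that, for large $\ell$,
$$-\log\mathcal I(G_*^\ell)\le4n\,\mathcal I(G^0)^{-n}\beta_\sigma^{-\ell}.\tag{1}$$

**Definition 1.** For $\theta\in(0,1)$, let $\mathcal X_\theta$ be the set of batches with $|G^0_{ab}|\le\theta$ for all $a\ne b$. The *uniform isometry gap* of the network is
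$$\Delta_\ell:=\sup_{X\in\mathcal X_\theta}\big(-\log\mathcal I(G^\ell(X))\big).$$

If $\theta<1/(n-1)$, every batch in $\mathcal X_\theta$ has isometry at least $1-(n-1)\theta$. The mean-field counterpart of $\Delta_\ell$ is then $O(\beta_\sigma^{-\ell})$ by (1).

## 4 Uniform isometry gap at finite width

**Definition 2.** The *isometry loss* of $\sigma$ is
$$\Lambda_\sigma:=\frac{\log\chi}{1-\kappa^2}=\frac{\log\chi}{(\beta_\sigma-1)(3-\beta_\sigma)}.$$

**Theorem 1.** *Fix $n\ge2$ and $\theta\in(0,1)$. Suppose that $k\ge n-1$, $\log(d/k)=O(\ell)$ and $k\ell/d\to0$. Then, in probability,*
$$\Delta_\ell=(1+o(1))\left(\sqrt{\frac{n-1}{2}}\;K^{\circ\ell}(\theta)+\sqrt{\Lambda_\sigma\frac{k\ell}{d}}\right)^{2}.$$

The first term is the mean-field prediction. The second grows with depth, and depends neither on the batch size nor on how close to orthonormal the inputs are required to be.

**Geometric interpretation.** The following heuristic guides the proof. Each layer stretches short distances by $\sqrt\chi$, so the network turns about $\chi^{k\ell/2}$ inputs into nearly orthogonal vectors. They form about $\chi^{nk\ell/2}$ batches. Each layer also adds noise of variance $1/d$ to an off-diagonal entry and damps earlier noise by $\kappa$, which gives total variance $1/((1-\kappa^2)d)$. The second term is the extreme value of this noise over all those batches. The expansion that separates nearby inputs is thus also what produces the bad batches.

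| $\sigma$ | ReLU | $\sin x$ | $\lvert x\rvert$ | $\cos x$ |
|---|---|---|---|---|
| $\beta_\sigma$ | $\frac{3\pi-4}{2\pi-2}$ | $2-\frac1{\sinh 1}$ | $2$ | $2$ |
| $\chi$ | $\frac{\pi}{\pi-1}$ | $\coth 1$ | $\frac{\pi}{\pi-2}$ | $\coth\frac12$ |
| $\Lambda_\sigma$ | $0.83$ | $0.99$ | $1.01$ | $0.77$ |

*Table 1: Isometry strength and isometry loss (rounded).*

## 5 Collapse of isometry at large depth

The next theorem is non-asymptotic and allows growing batch sizes.

**Theorem 2.** *There are $c,C>0$, depending only on $\sigma$, with the following property. Let $d\ge C$, $\ell\ge C\log d$ and $n\ge2$, and put $\bar\ell=\min(\ell,e^{cd})$. Fix any $X^\circ\in\mathbb S^n$. With probability at least $1-Cn(e^{-c\ell}+e^{-cd})$, there is a batch $X\in\mathbb S^n$ with*
$$\max_a\|x_a-x_a^\circ\|\le e^{-c\bar\ell},\qquad\max_{a,b}\|x_a^\ell-x_b^\ell\|\le6e^{-ck\bar\ell/d}.$$
*In particular, $\mathcal I(G^\ell(X))\le6e^{-ck\bar\ell/d}$.*

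For unrestricted inputs and $C\log d\le\ell\le e^{cd}$, this reverses (1). There is an almost exactly orthonormal batch whose mean-field isometry is exponentially close to $1$, while its actual isometry is exponentially close to $0$.

The order $k\ell/d$ of the exponent cannot be improved in general.

**Proposition 3.** *Suppose that $\sigma$ is bi-Lipschitz, as leaky ReLU is, and let $n=2$. There are $c,C>0$, depending on $\sigma$ and $\theta$, such that $\Delta_\ell\le C(1+k\ell/d)$ with high probability whenever $k\le cd$ and $\ell\le e^{cd}$.*

## 6 Implications of the bounds

### 6.1 The range of depths with uniform isometry

**Corollary 4.** *Fix $n\ge2$ and $\theta\in(0,1)$, and let $k\ge n-1$. Then $\Delta_\ell\to0$ in probability if and only if $\ell\to\infty$ and $k\ell/d\to0$.*

For unrestricted inputs, no choice of depth therefore gives uniform isometry. For $k=o(d)$ and $\kappa>0$, we have $K^{\circ\ell}(\theta)\asymp\kappa^\ell$ (Section A.4). The expression in Theorem 1 is then smallest at depth $\ell_*\sim\log(d/k)/(2\log(1/\kappa))$, where it is asymptotic to $\Lambda_\sigma k\ell_*/d$.

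### 6.2 A barrier for the design of activations

**Corollary 5.** *Every non-affine Lipschitz activation has $\Lambda_\sigma>1/2$, and the infimum is $1/2$.*

*Proof.* Put $u=\beta_\sigma-1\in(0,1]$. Then $\log\chi\ge\log(1+u)>u-u^2/2=(1-\kappa^2)/2$. For the infimum, let $\phi$ be the normalized version of $\min(x^2,M)$ and take $\sigma=(x+t\phi)/\sqrt{1+t^2}$. As $t\to0$, we get $\Lambda_\sigma\to(\mathbb E\,\phi'(g)^2-1)/2$. This tends to $1/2$ as $M\to\infty$. ∎

## 7 Discussion

**Fixed data sets.** Our results are consistent with the stability that Joudaki et al. (2023a) observe for a fixed batch. Lemma A.2 below controls all well-separated batches drawn from a fixed set of $e^{o(d)}$ inputs, at depths up to $e^{o(d)}$. The lower bounds use inputs specified to a precision that is exponentially fine in depth.

**Open questions.** Theorem 1 keeps $n$ fixed, and we do not identify the limit of $\Delta_\ell$ when $k\ell/d$ tends to a positive constant. We also prove only that bad batches exist. We do not know whether they can be found efficiently.

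## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
- J. Bedrossian, A. Blumenthal, S. Punshon-Smith. Almost-sure exponential mixing of passive scalars by the stochastic Navier–Stokes equations. Ann. Probab., 2022.
- S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.
- D. Dolgopyat, V. Kaloshin, L. Koralov. Sample path properties of the stochastic flows. Ann. Probab., 2004.
- Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
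- A. Frieze. On the independence number of random graphs. Discrete Math., 1990.
- A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399, 2023a.
- A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076, 2023b.
- A. Joudaki, T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- U. Ozbulak et al. Exact feature collisions in neural networks. arXiv:2205.15763, 2022.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
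- S. Sabour, Y. Cao, F. Faghri, D. Fleet. Adversarial manipulation of deep representations. ICLR, 2016.
- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775, 2026.
- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

## Appendix outline

- Sections A.1 and A.2 control a finite set of inputs through depth.
- Sections A.3 and A.4 prove Theorem 1.
- Sections A.5 and A.6 prove Theorem 2.
- Section A.7 proves Proposition 3 and Corollary 4.

## A Proofs

Throughout, $d$ is large. Constants $c,C$ may change from line to line and do not depend on $d,k,\ell$. We use the following standard results.

- **Bernstein's inequality** (Vershynin, 2018). An average of $d$ i.i.d. variables of subexponential norm at most $B$ is within $\varepsilon B$ of its mean with probability at least $1-2e^{-c\varepsilon^2d}$, for $\varepsilon\le1$.
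- **Gaussian concentration.** A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$. Since $\mathbb E\|W^j\|\le2\sqrt d$, this gives $\mathbb P(\|W^j\|>3\sqrt d)\le e^{-d/2}$.
- **Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Let $H\to\infty$, and let $Y$ be random vectors of fixed dimension with $H^{-1}\log\mathbb Ee^{H\langle t,Y\rangle}\to v\|t\|^2/2$ for all $t$. Then $Y$ obeys a large deviation principle with speed $H$ and rate $\|y\|^2/(2v)$.
- **Hypercontractivity** (Nelson, 1973). Let $\mathsf O_t$ multiply Hermite polynomials of degree $i$ by $t^i$, where $0\le t\le1$. Then $\|\mathsf O_tf\|_2\le\|f\|_{1+t^2}$ under the standard Gaussian measure.

### A.1 One layer

The power series of $K$ gives, for $|\rho|\le1$,
$$|K(\rho)|\le K(|\rho|)\le\kappa|\rho|+(1-\kappa)\rho^2,\qquad|K'(\rho)|\le\chi,\qquad|K'(\rho)-\kappa|\le\chi|\rho|.\tag{2}$$
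Moreover, $(1-K(\rho))/(1-\rho)\to\chi$ as $\rho\uparrow1$. The triangle inequality gives, for all $h,h'$ with $P\sigma(h)\neq0$,
$$\|F(h)-F(h')\|\le2L\|h-h'\|/\|P\sigma(h)\|.\tag{3}$$

For unit vectors $x,y$ and a Gaussian matrix $W$, write
$$\rho=\langle x,y\rangle,\qquad\rho'=\langle F(Wx),F(Wy)\rangle,\qquad\xi(x,y)=\tfrac1d\langle\sigma(Wx),\sigma(Wy)\rangle-K(\rho).$$

**Lemma A.1.** *Let $x,y,z$ be unit vectors, and let $\varepsilon>0$ be below a small constant. With probability at least $1-Ce^{-c\varepsilon^2d}$:*

- (a) $\|P\sigma(Wx)\|\ge\sqrt d/2$;
- (b) $|\xi(x,y)|\le\varepsilon$ *and* $|\xi(x,z)-\xi(y,z)|\le\varepsilon\|x-y\|$;
- (c) $|\rho'-K(\rho)-\xi(x,y)|\le C\varepsilon(|\rho|+\varepsilon)$;
- (d) $|\rho'-K(\rho)|\le C\varepsilon(1-\rho)$.

*Proof.* For a row $w$ of $W$, let $A_x=\sigma(\langle w,x\rangle)$. This variable is centered and subgaussian, and $|A_x-A_y|\le L|\langle w,x-y\rangle|$. By Bernstein's inequality, with the stated probability the row averages deviate from their means by at most

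- $\varepsilon$ for $A_x$, $A_y$, $A_x^2$, $A_y^2$ and $A_xA_y$;
- $\varepsilon\|x-y\|$ for $A_x-A_y$, $(A_x-A_y)A_z$ and $A_x^2-A_y^2$;
- $\varepsilon\|x-y\|^2$ for $(A_x-A_y)^2$.

Put $u=P\sigma(Wx)/\sqrt d$ and $u'=P\sigma(Wy)/\sqrt d$. Both have norm $1+O(\varepsilon)$, and $\langle u,u'\rangle=K(\rho)+\xi(x,y)+O(\varepsilon^2)$. This proves (a)–(c). We also have
$$\|u\|-\|u'\|=O(\varepsilon\|x-y\|),\qquad\|u-u'\|^2=2(1-K(\rho))+O(\varepsilon\|x-y\|^2).$$
Part (d) follows from $1-K(\rho)\le\chi(1-\rho)$ and the identity $2(1-\rho')\|u\|\|u'\|=\|u-u'\|^2-(\|u\|-\|u'\|)^2$. ∎

### A.2 Tracking a finite set

Let $H\to\infty$ satisfy $H=o(d)$ and $\log\ell\le H$, and put $s=\sqrt{H/d}$. Let $\mathcal N\subset\mathbb S$ be deterministic, with $\log|\mathcal N|=O(H)$.

Let $\mathcal G_j$ be the event that in each layer $i<j$ we have $\|W^i\|\le3\sqrt d$, and (a)–(d) hold with $\varepsilon=C_0s$ for the representations of all triples from $\mathcal N$. For a large constant $C_0$, a union bound gives $\mathbb P(\mathcal G_\ell)\to1$.

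For two inputs $x,y$, write $\rho_j=\langle x^j,y^j\rangle$, and let $\xi_j$ be $\xi(x^j,y^j)$ computed with $W^j$. For a fixed integer $m\ge1$, define
$$Z(x,y)=\sum_{i=1}^m\kappa^{i-1}\xi_{\ell-i},\qquad v=\sum_{i=1}^m\kappa^{2(i-1)}.$$

**Lemma A.2.** *Fix $\theta'\in(0,1)$ and put $q=\kappa+(1-\kappa)\theta'$. The following hold uniformly over pairs from $\mathcal N$.*

1. *On $\mathcal G_j$, if $|\rho_i|\le\theta'$ for some $i\le j$, then $|\rho_j|\le q^{j-i}+Cs$.*
2. *On $\mathcal G_\ell$, if $|\rho_0|\le\theta'$ and $\ell\to\infty$, then $|\rho_\ell-K^{\circ\ell}(\rho_0)-Z(x,y)|\le(C\kappa^m+o(1))s$, with $C$ independent of $m$.*

*Proof.* If $|\rho_i|\le\theta'$, then (2) and (d) give $|\rho_{i+1}|\le q|\rho_i|+Cs\le\theta'$. Iterating proves the first claim.

For the second, let $e_j=\rho_j-K^{\circ j}(\rho_0)$. By (2), (c) and the first claim,
$$|e_{j+1}-\kappa e_j-\xi_j|\le C(q^j+s)(|e_j|+s).$$
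After a bounded number of layers, $C(q^j+s)\le(1-\kappa)/2$. Since $e_0=0$ and $|\xi_j|\le C_0s$, it follows that $\sup_j|e_j|\le Cs$. Now unroll the last $m$ steps. ∎

**Lemma A.3.** *Condition on the first $\ell-m$ matrices. Consider a fixed number of inputs whose pairwise inner products at layer $\ell-m$ tend to zero. Then $(Z(x_a,x_b)/s)_{a<b}$ obeys a large deviation principle with speed $H$ and rate $\|z\|^2/(2v)$.*

The lemma holds for every such sequence of configurations. Its estimates are therefore uniform over configurations whose inner products are bounded by a given null sequence.

*Proof.* Fix $t=(t_{ab})$. Write $H\langle t,Z/s\rangle=\sum_{i=1}^mY_i$, where $Y_i=\kappa^{i-1}ds\langle t,\xi_{\ell-i}\rangle$. Given the earlier layers, $Y_i$ is $\kappa^{i-1}s$ times a sum of $d$ i.i.d. centered variables of bounded subexponential norm. Hence
$$\psi_i:=\log\mathbb E[e^{Y_i}\mid\text{earlier layers}]=H\kappa^{2(i-1)}\big(\tfrac12f(G^{\ell-i})+O(s)\big),$$
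where $f(G)$ is the variance of $\sum_{a<b}t_{ab}\sigma(g_a)\sigma(g_b)$ for $g\sim N(0,G)$. The function $f$ is bounded and continuous, and $f(I)=\|t\|^2$.

Apply Lemma A.1 with $\varepsilon=\sqrt s$. Outside an event $B$ of probability $O(e^{-cH/s})$, all $m$ Gram matrices are $I+o(1)$, so $\sum_i\psi_i=H(v\|t\|^2/2+o(1))$.

We have $\mathbb Ee^{\sum(Y_i-\psi_i)}=1$, $\psi_i\ge0$ and $\mathbb Ee^{2\sum Y_i}\le e^{CH}$. By Cauchy–Schwarz, $B$ contributes $o(1)$ to both $\mathbb Ee^{\sum Y_i}$ and $\mathbb Ee^{\sum(Y_i-\psi_i)}$. Thus $H^{-1}\log\mathbb Ee^{\sum Y_i}\to v\|t\|^2/2$, and the Gärtner–Ellis theorem applies. ∎

### A.3 Lower bound

For $x\in\mathbb S$ and small $r$, the *patch* at $x$ is the image of the $k$-dimensional tangent ball of radius $r/2$ under $u\mapsto u+\sqrt{1-\|u\|^2}\,x$. This map does not decrease distances, and the patch lies within distance $r$ of $x$.

**Proposition A.4.** *Fix $n\ge2$, $\theta\in(0,1)$, $\alpha\in(0,1/3)$ and $z<\sqrt{2(1-3\alpha)\Lambda_\sigma/(n-1)}$. Let $\ell\to\infty$, let $H\le k\ell$ be as in Section A.2, and let $X^\circ\in\mathcal X_\theta$ be deterministic. With high probability, there is a batch $X$ with $\|x_a-x_a^\circ\|\le r:=\chi^{-\alpha\ell/2}$ for all $a$ and*
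$$G^\ell_{ab}(X)\ge K^{\circ\ell}(G^0_{ab}(X))+zs\qquad\text{for all }a<b.$$

*Proof.* **Step 1: many nearly orthogonal candidates.** Put $\delta=\chi^{-(1-\alpha)\ell/2}$. By volume comparison, the patch at $x_a^\circ$ contains a $\delta$-separated set of size at least $(r/(2\delta))^k\ge\chi^{(1-3\alpha)k\ell/2}$. Keep a subset $M_a$ of size $N=\lfloor\chi^{(1-3\alpha)H/2}\rfloor$, and let $\mathcal N=\bigcup_aM_a$.

By (d), there is $\theta'\in(\theta,1)$ such that on $\mathcal G_{j+1}$,
$$\rho_j\ge\theta'\quad\Longrightarrow\quad\rho_{j+1}\ge0\ \text{ and }\ 1-\rho_{j+1}\ge\chi^{1-\alpha/2}(1-\rho_j).$$
Distinct points in one patch have $1-\rho_0\ge\delta^2/2$. Since $1-\alpha\le(1-\alpha/2)^2$, they reach $|\rho_j|\le\theta'$ by layer $(1-\alpha/2)\ell+O(1)$. Points in different patches already have $|\rho_0|\le\theta'$. By Lemma A.2, on $\mathcal G_{\ell-m}$ all pairwise inner products at layer $\ell-m$ are $o(1)$. Condition on any value of the first $\ell-m$ matrices in this event.

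**Step 2: second moment.** Let $\zeta=\sqrt{2v(1-3\alpha)\log\chi/(n-1)}$, and call a pair *heavy* if $Z(x,y)\ge\zeta s$. By Lemma A.3, any $b$ prescribed distinct pairs among at most $2n$ points are all heavy with probability $N^{-2b/(n-1)}e^{o(H)}$.

Let $J$ count the batches in $\prod_aM_a$ all of whose pairs are heavy. Then $\mathbb EJ=e^{o(H)}$. Two batches that share $j$ points contain $n(n-1)-\binom j2$ distinct pairs, so
$$\mathbb EJ^2\le\sum_{j=0}^n\binom njN^{-j+j(j-1)/(n-1)}e^{o(H)}=e^{o(H)}.$$
Define $\Theta=\max_{X\in\prod M_a}\min_{a<b}Z(x_a,x_b)$. Then $\mathbb P(\Theta\ge\zeta s)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge e^{-o(H)}$.

**Step 3: concentration.** Let $\Omega$ be the set of values of the last $m$ matrices for which all operator norms are at most $3\sqrt d$ and (a) holds for every point of $\mathcal N$. Lemma A.1 with constant $\varepsilon$ gives $\mathbb P(\Omega^c)\le e^{-cd}$. For two elements of $\Omega$, the triangle inequality and (3) give
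$$\|h^j-\tilde h^j\|\le\|W^j-\tilde W^j\|_F+3\sqrt d\,\|x^j-\tilde x^j\|,\qquad\|x^{j+1}-\tilde x^{j+1}\|\le\frac{4L}{\sqrt d}\|h^j-\tilde h^j\|.$$
Also, $\|\sigma(h^j)\|\le C\sqrt d$ and $K$ is Lipschitz. So $\Theta$ is $(C_m/\sqrt d)$-Lipschitz on $\Omega$.

Extend $\Theta|_\Omega$ to a function $\tilde\Theta$ on the whole space with the same Lipschitz constant. For each fixed $\eta>0$,
$$\mathbb P(|\tilde\Theta-\mathbb E\tilde\Theta|\ge\eta s)\le2e^{-c_m\eta^2H},\qquad\mathbb P(\tilde\Theta\ge\zeta s)\ge e^{-o(H)}-e^{-cd}.$$
These bounds force $\mathbb E\tilde\Theta\ge(\zeta-\eta)s$. Hence $\Theta\ge(\zeta-2\eta)s$ with high probability. Since $v\to1/(1-\kappa^2)$ as $m\to\infty$, the claim follows from Lemma A.2 with $m$ large and $\eta$ small. ∎

### A.4 Upper bound and proof of Theorem 1

In this section $H=k\ell$. For $\delta\le1$, comparison with the volume of a spherical shell gives a $\delta$-net of $\mathbb S$ of size at most $2(k+1)(1+2/\delta)^k\le(12/\delta)^k$.

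**Proposition A.5.** *Under the hypotheses of Theorem 1, fix $\eta>0$. With high probability, all $X\in\mathcal X_\theta$ satisfy*
$$\sum_{a<b}\big(G^\ell_{ab}-K^{\circ\ell}(G^0_{ab})\big)^2\le(n\Lambda_\sigma+\eta)s^2.$$

*Proof.* The hypotheses imply $\ell\to\infty$. Fix $\alpha>0$. Let $\mathcal N$ be the union of a fine net of mesh $s^2(12L+\chi)^{-\ell}$ and a coarse net of mesh $\chi^{-(1+\alpha)\ell/2}$. Since $\log(1/s)=O(\ell)$, we have $\log|\mathcal N|=O(H)$.

On $\mathcal G_\ell$, by (3) and (a), each layer multiplies the distance from any input to a point of $\mathcal N$ by at most $12L$. Moving a batch to the fine net therefore changes $G^\ell_{ab}$ and $K^{\circ\ell}(G^0_{ab})$ by at most $2s^2$.

Next move the batch from the fine net to the coarse net. By (d), each layer multiplies squared distances within $\mathcal N$ by at most $\chi+Cs$. So all representations move by $o(1)$, and by (b) each $Z(x_a,x_b)$ changes by $o(s)$. Both approximating batches lie in $\mathcal X_{\theta'}$ for $\theta'=(1+\theta)/2$.

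There are at most $\chi^{n(1+\alpha)H/2}e^{o(H)}$ coarse batches. Given the first $\ell-m$ matrices in $\mathcal G_{\ell-m}$, Lemmas A.2 and A.3 show that each coarse batch in $\mathcal X_{\theta'}$ satisfies
$$\mathbb P\Big(\sum_{a<b}Z(x_a,x_b)^2\ge nv(1+2\alpha)(\log\chi)s^2\Big)\le\chi^{-n(1+2\alpha)H/2}e^{o(H)}.$$
By a union bound, with high probability none of these events occurs. Apply the second part of Lemma A.2 to the fine batch. Since $v\log\chi\le\Lambda_\sigma$, the claim follows with $m$ large and $\alpha$ small. ∎

**Proof of Theorem 1.** For matrices with unit diagonal that tend to the identity,
$$-\log\mathcal I(G)=(1+o(1))\frac1n\sum_{a<b}G_{ab}^2 .$$
The upper bound follows from Proposition A.5, the triangle inequality, and $|K^{\circ\ell}(G^0_{ab})|\le K^{\circ\ell}(\theta)\to0$.

For the lower bound, apply Proposition A.4 to a batch whose inner products all equal $\theta-2r$. Such a batch exists because $k+1\ge n$. The resulting $X$ has input inner products in $[\theta-4r,\theta]$, so it belongs to $\mathcal X_\theta$. We claim that
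$$K^{\circ\ell}(\theta-4r)\ge(1-o(1))K^{\circ\ell}(\theta)-o(s).$$
If $\kappa>0$, the derivative of $K^{\circ\ell}$ on $[0,\theta]$ lies between $\kappa^\ell$ and $\prod_{j<\ell}(\kappa+\chi q^j)=O(\kappa^\ell)$, which gives the claim. If $\kappa=0$, then $K^{\circ\ell}(\theta)\le\theta^{2^\ell}=o(s)$.

Every off-diagonal entry of $G^\ell(X)$ is thus at least $(1-o(1))(K^{\circ\ell}(\theta)+zs)$. Letting $\alpha\downarrow0$ and $z\uparrow\sqrt{2\Lambda_\sigma/(n-1)}$ completes the proof. ∎

### A.5 A potential for two inputs

Constants in Sections A.5 and A.6 depend only on $\sigma$.

The set $\{\sigma'\ne0\}$ has positive measure. It is covered by the closed sets
$$\{u:|\sigma(u')-\sigma(u)|\ge|u'-u|/i\text{ whenever }|u'-u|\le1/i\},\qquad i\ge1.$$
Intersecting one of them with a suitable interval of length $1/i$ gives a set $U$ of Gaussian measure $4p>0$ on which $|\sigma(u)-\sigma(u')|\ge c|u-u'|$.

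Call $h\in\mathbb R^d$ *regular* if $\|h\|\le3\sqrt d$ and at least $3pd$ of its coordinates lie in $U$. A standard Gaussian vector is regular with probability $\pi_d\ge1-e^{-cd}$. For two inputs, let $\mathcal A_j$ be the event that both have regular pre-activations in layers $0,\dots,j-1$.

The next potential is a finite-width relative of the function $|\rho|/(1-|\rho|)$ used by Joudaki et al. (2023a).

**Lemma A.6.** *There are $\lambda,\tau\in(0,1)$ such that $V(\rho)=(1-|\rho|)^{-\lambda d}$ satisfies, for all $j$ and $|\rho_0|<1$,*
$$\mathbb E[V(\rho_j);\mathcal A_j]\le e^{-\tau\lambda dj}V(\rho_0)+2V(1/12).$$

*Proof.* Consider one layer, and let $R=(1-|\rho|)/(1-|\rho'|)$.

**Typical behavior.** We claim that for some $\tau\in(0,1)$, outside an event $B$ of probability at most $Ce^{-cd}$,
$$|\rho'|\le1/12\ \text{ if }|\rho|\le1/12,\qquad R\le e^{-2\tau}\ \text{ if }|\rho|>1/12.$$
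Use (d) with a small constant $\varepsilon$. The first case follows from $K(1/12)<1/12$. For $\rho>1/12$, use $1-K(\rho)\ge(1+(1-\kappa)\rho)(1-\rho)$, which follows from (2).

Now let $\rho<-1/12$. If $\sigma$ is odd or even, negating one input leaves $|\rho'|$ unchanged, and the previous case applies. Otherwise $K$ has both odd and even terms. Then $|K(\rho)|<|\rho|$ on the compact interval $[-1,-1/12]$, and (d) gives $|\rho'|\le|\rho|-c$. This proves the claim.

**Tail of $R$.** Condition on $h=Wx$. The other pre-activation is $h'=\rho h+\delta g$, where $\delta^2=1-\rho^2$ and $g$ is standard Gaussian. Suppose that $R\ge t$ and $h'$ is regular. Then $1-\rho'^2\le2\delta^2/t$ and $\|P\sigma(h')\|\le C\sqrt d$. So $\sigma(h')$ is within $C\delta\sqrt{d/t}$ of some $w\in\operatorname{span}(\mathbf 1,F(h))$.

At most $pd$ coordinates of $\sigma(h')-w$ exceed $\eta=C\delta/\sqrt{pt}$ in absolute value. Hence there is a set $I$ of at least $2pd$ indices with $h'_i\in U$ and $|\sigma(h'_i)-w_i|\le\eta$.

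Fix $I$. The restriction of the span to $I$ has dimension one or two. Choose that many pivot indices so as to maximize the absolute minor of a basis. By Cramer's rule, each $w_i$ with $i\in I$ is a combination of the pivot entries, with coefficients in $[-1,1]$ that do not depend on $w$.

Given the pivot coordinates of $h'$, at least $pd$ other values $\sigma(h'_i)$ must therefore fall in known intervals of length $6\eta$, with $h_i'\in U$. These events are independent, and each has probability at most $C\eta/\delta$. A union bound over the at most $2^d$ sets $I$ gives
$$\mathbb P(R\ge t,\ \mathcal A_1)\le(C/t)^{pd/2}.$$

**Conclusion.** Integrating this tail gives $\mathbb E[R^{pd/4};\mathcal A_1]\le2C^{pd/4}$. By Jensen's inequality, $\mathbb E[R^{2\lambda d};\mathcal A_1]\le C_1^{2\lambda d}$ for all $\lambda\le p/8$, with $C_1$ independent of $\lambda$. For small $\lambda$, Cauchy–Schwarz then gives $\mathbb E[R^{\lambda d};\mathcal A_1\cap B]\le e^{-2\lambda d}$. Thus
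$$\mathbb E[V(\rho');\mathcal A_1]\le2e^{-2\tau\lambda d}V(\rho)+V(1/12)\le e^{-\tau\lambda d}V(\rho)+V(1/12).$$
Iterating over layers proves the lemma. ∎

Let $j_0=\lceil1/\tau\rceil$. Let $\nu$ be the probability measure on $[1/2,1)$ with $\nu[t,1]=\sqrt{V(1/2)/V(t)}$ for $t\ge1/2$.

**Lemma A.7.** *There is $\omega=e^{-cd}$ with the following property. Suppose that either $1-|\rho_0|\ge e^{-\tau j}$, or $\rho_0\sim\nu$ and $j=j_0$. Then every non-decreasing $\phi:[0,1]\to[0,\infty)$ satisfies*
$$\mathbb E[\phi(|\rho_j|);\mathcal A_j]\le\phi(1/6)+\omega^2\int\phi\,d\nu.$$

*Proof.* It suffices to show that $\mathbb P(|\rho_j|\ge t,\mathcal A_j)\le\omega^2\nu[t,1]$ for all $t\ge1/6$. For such $t$, we have $\nu[t,1]\ge\sqrt{V(1/6)/V(t)}$. By Lemma A.6 and Markov's inequality,
$$\mathbb P(|\rho_j|\ge t,\mathcal A_j\mid\rho_0)\le\min\Big\{1,\frac{e^{-\tau\lambda dj}V(\rho_0)}{V(t)}\Big\}+\frac{2V(1/12)}{V(t)}.$$
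In the first case, the right side is at most $3V(1/12)/V(t)\le3(10/11)^{\lambda d}\nu[t,1]$.

In the second case, the last term obeys the same bound. The variable $Y=V(\rho_0)/V(1/2)$ has $\mathbb P(Y\ge y)\le y^{-1/2}$, so $\mathbb E\min(1,uY)\le2\sqrt u$ for all $u>0$. The first term therefore has mean at most
$$2\sqrt{e^{-\lambda d}V(1/2)/V(t)}\le2\big(5/(3e)\big)^{\lambda d/2}\nu[t,1].\qquad∎$$

### A.6 Proof of Theorem 2

We divide the output sphere into small cells and show that some cell is reached from all $n$ input patches. The first $m$ layers spread out each patch. The next $m$ layers make the cell nearly independent of the starting patch.

**Setup.** Let $m$ now be the largest multiple of $j_0$ with $2m\le\min(\ell-1,e^{c'd})$. Here $c'$ is small enough that $\pi_d^{5m}\ge1-e^{-cd}$. Put $\varepsilon=3e^{-\alpha km/d}$, where $\alpha\le\tau/10$ is a small constant chosen below. If $\varepsilon>1$, the conclusion is trivial. Otherwise, partition the unit sphere of $\mathbb R^d$ into $Q\le(3/\varepsilon)^d=e^{\alpha km}$ Borel cells $T$ of diameter at most $2\varepsilon$.

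For $0\le j\le2m$, let $E_T^j$ be the set of $h\in\mathbb R^d$ such that running the network from $h^j=h$ gives regular $h^j,\dots,h^{2m-1}$ and $x^\ell\in T$. These sets are disjoint for distinct $T$, and they depend only on $W^{j+1},\dots,W^{\ell-1}$.

Given these matrices, let $S_T^j(\rho)$ be the probability that two $\rho$-correlated standard Gaussian vectors both lie in $E_T^j$. By Hermite expansion, $S_T^j$ is a power series with non-negative coefficients. So it is non-decreasing on $[0,1]$, and $S_T^j(\rho)\le S_T^j(|\rho|)$. Also $\sum_TS_T^j(1)\le1$. Define
$$\Phi_j=\sum_T\Big(\int S_T^j\,d\nu\Big)^{1/2}\le\sqrt Q.$$

**Step 1: hypercontractivity.** Let $f=\mathsf O_{1/\sqrt2}\mathbf 1_{E_T^j}$. Hypercontractivity and Hölder's inequality give
$$S_T^j(1/6)=\|\mathsf O_{1/\sqrt3}f\|_2^2\le\|f\|_{4/3}^2\le\|f\|_1\|f\|_2=S_T^j(1)\sqrt{S_T^j(1/2)}.$$
Since $\nu$ is supported on $[1/2,1]$, Cauchy–Schwarz yields
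$$\sum_T\sqrt{S_T^j(1/6)}\le\sqrt{\Phi_j}.\tag{4}$$

**Step 2: a backward recursion.** Averaging $S_T^{j-j_0}(\rho)$ over $W^{j-j_0+1},\dots,W^j$ gives $\mathbb E[S_T^j(\rho_{j_0});\mathcal A_{j_0}]$, where the two-input chain starts at $\rho$ and $S^j_T$ is held fixed. By Jensen's inequality, Lemma A.7 and (4),
$$\mathbb E[\Phi_{j-j_0}\mid W^{j+1},\dots,W^{\ell-1}]\le\sum_T\Big(S_T^j(1/6)+\omega^2\!\int S_T^j\,d\nu\Big)^{1/2}\le\sqrt{\Phi_j}+\omega\Phi_j.$$
Hence $\varphi_i=\mathbb E\Phi_{2m-ij_0}$ obeys $\varphi_{i+1}\le\sqrt{\varphi_i}+\omega\varphi_i$, with $\varphi_0\le e^{\alpha dm}$. This recursion has three phases.

1. While $\varphi_i\ge\omega^{-2}$, we have $\varphi_{i+1}\le2\omega\varphi_i$. This lasts at most $C\alpha m+1$ steps.
2. After that, $\varphi_{i+1}\le2\sqrt{\varphi_i}$, so $\varphi_i\le5$ within $C\log d$ further steps.
3. From then on, $\varphi_{i+1}-1\le(\varphi_i-1)/2+5\omega$.

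Choose $\alpha$ small and the constant in $\ell\ge C\log d$ large. Then at least half of the first $m/j_0$ steps are in the third phase. With $\eta=e^{-cm}+e^{-cd}$, we obtain
$$\mathbb E\Phi_m\le1+C\eta.\tag{5}$$

**Step 3: each patch reaches most cells.** Fix $a$ and put $r=e^{-\tau m/4}$. Let $\mu$ be the measure on the patch at $x_a^\circ$ induced by the uniform distribution on its tangent ball. Two independent samples from $\mu$ have $\rho_0\ge0$, and they satisfy $1-\rho_0<e^{-\tau m}$ with probability at most $(3r)^k$. Since $\alpha\le\tau/10$, we have $Q(3r)^k\le e^{-cm}$.

Let $p_T=S_T^m(1)$ and $Y_T=\mu\{x:W^0x\in E_T^0\}$. If $Y_T>0$, some point of the patch has its output in $T$.

All representations have unit norm, so the pre-activations of a single input are i.i.d. standard Gaussian across layers. Hence $\mathbb E\sum_Tp_T=\pi_d^m$. Given $W^{m+1},\dots,W^{\ell-1}$, the variable $Y_T$ has mean $\pi_d^mp_T$. By Lemma A.7, its conditional second moment is
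$$M_T=\iint\mathbb E[S_T^m(\rho_m);\mathcal A_m]\,d\mu\,d\mu\le S_T^m(1/6)+\omega^2\!\int S_T^m\,d\nu+(3r)^kp_T.$$
By (4) and (5),
$$\mathbb E\sum_T\sqrt{M_T}\le\sqrt{\mathbb E\Phi_m}+\omega\,\mathbb E\Phi_m+\sqrt{Q(3r)^k}\le1+C\eta.$$

By Cauchy–Schwarz, the conditional probability that $Y_T>0$ is at least $\pi_d^{2m}p_T^2/M_T$. Omit cells with $p_T=0$, and apply Hölder's inequality to $p_T=(p_T^3/M_T)^{1/3}(\sqrt{M_T})^{2/3}$. This gives
$$\mathbb E\sum_Tp_T\mathbf 1\{Y_T>0\}\ge\pi_d^{2m}\,\frac{(\mathbb E\sum_Tp_T)^3}{(\mathbb E\sum_T\sqrt{M_T})^2}\ge1-C\eta.$$

**Step 4: a common cell.** The weights $p_T$ sum to at most one and do not depend on $a$. By a union bound, the cells reached from all $n$ patches have expected total weight at least $1-Cn\eta$. Such a cell therefore exists with at least this probability. Since $m\ge c\bar\ell$, both distance bounds follow after adjusting $c$.

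Finally, subtract the first output from the others and apply Hadamard's inequality. This gives $\det G^\ell\le(2\varepsilon)^{2(n-1)}$. Together with $\mathcal I\le1$ and $n\ge2$, it implies $\mathcal I(G^\ell)\le2\varepsilon$. ∎

### A.7 Remaining proofs

**Proof of Proposition 3.** We may take $U=\mathbb R$. With high probability all $\|W^j\|\le3\sqrt d$, and then all pre-activations are regular. On this event, (3) gives
$$\|y^\ell-x^\ell\|\le D(x)\|y-x\|,\qquad D(x)=\prod_{j<\ell}\frac{6L\sqrt d}{\|P\sigma(W^jx^j)\|}.$$
The identity $\|Pu\|^2=\frac1{2d}\sum_{i,i'}(u_i-u_{i'})^2$ shows that $\|P\sigma(h)\|\ge c\|Ph\|$. For Gaussian $h$, the chi-square density gives $\mathbb E(\sqrt d/\|Ph\|)^{d/2}\le C^d$. By independence across layers, $\mathbb P(D(x)>e^{C_1\ell})\le e^{-d\ell}$ for a large constant $C_1$.

Put $t=e^{-A(1+k\ell/d)}$. Take a net of mesh $te^{-C_1\ell}/4$ and size $N\le(48e^{C_1\ell}/t)^k$. By Lemma A.6, a pair with $|\rho_0|\le(1+\theta)/2$ has $\mathbb P(1-|\rho_\ell|\le t,\mathcal A_\ell)\le(Ct)^{\lambda d}$.

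If $k\le\lambda d/4$ and $A$ is large, then $N^2(Ct)^{\lambda d}\le e^{-d}$. If also $k\le cd$ with $c$ small, then $Ne^{-d\ell}\le e^{-d/2}$. So with high probability no exceptional event occurs on the net. Every pair in $\mathcal X_\theta$ then has $1-|\rho_\ell|\ge t/2$, which gives $\Delta_\ell\le\frac12\log(2/t)$. ∎

**Proof of Corollary 4.** Suppose that $\ell\to\infty$ and $k\ell=o(d)$. Take $H=k(\ell+\log(d/k))=o(d)$, and use the fine net of Proposition A.5 with this value of $H$. Lemma A.2 and (3) bound all off-diagonal entries by $q^\ell+Cs$, uniformly over $\mathcal X_\theta$. Hence $\Delta_\ell\to0$ in probability.

For the converse, pass to a subsequence. We use $\det G\le1-G_{12}^2$, which shows that the gap is at least $G_{12}^2/n$. There are three cases.

- If $\ell$ is constant, Lemma A.1 shows that a pair with $\rho_0=\theta$ has $\rho_\ell\to K^{\circ\ell}(\theta)>0$ in probability.
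- If $\ell>d^2$, Theorem 2 applied to an orthonormal batch gives $\Delta_\ell\to\infty$ in probability.
- Otherwise $\ell\to\infty$, $\ell\le d^2$ and $k\ell/d$ is bounded below. Suppose that $\Delta_\ell\le\eta_d$ with high probability, where $1/d\le\eta_d\to0$. Apply Proposition A.4 with $H=d\sqrt{\eta_d}$ to a batch whose inner products all equal $\theta/2$. It gives $\Delta_\ell\ge c\sqrt{\eta_d}$ with high probability, a contradiction. ∎
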